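# A Short Proof of Consistency for Deep Proxy Causal Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

The deep feature proxy variable (DFPV) method of Xu, Kanagawa and Gretton estimates a causal effect under hidden confounding by two regressions on learned features. Their main theorem bounds its error by Rademacher complexities and misspecification terms. We give a short proof of this theorem, starting from the causal assumptions. The main observation is that whenever the bound is finite, conditional expectation given the treatment and the confounder is an invertible operator. This yields existence, measurability and identification of the bridge function in one step, without compact operators or Picard's theorem. One least-squares lemma then covers both regressions, and the only result we import is McDiarmid's inequality. We obtain the original constants with failure probability $2\delta$ in place of $7\delta$, after restoring a scale factor without which the printed statement is false.

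## 1 Introduction

Suppose we want to learn from hospital records how the dose of a drug affects recovery. Frail patients may receive lower doses and also recover more slowly, so regressing recovery on dose is misleading. Proxy causal learning corrects for such a hidden confounder through two indirect measurements of it.

Miao et al. [9] showed that the causal effect is an average of a *bridge function*, which solves an integral equation in the observed variables. Deaner [3] and Mastouri et al. [7] estimate this function with fixed features. Xu, Kanagawa and Gretton [13] introduced DFPV, which learns the features, and proved a finite-sample error bound by extending an analysis of instrumental variable regression [12]. Bozkurt et al. [2] give Rademacher bounds for doubly robust successors of DFPV.

The proof in [13] has two parts. The first constructs a bridge function for each treatment value, using a singular value decomposition and Picard's theorem, and then proves separately that it identifies the effect. Joint measurability of this function is assumed. The second part analyses each regression in turn with an imported generalization theorem.

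The bridge equation can also be posed conditionally on the confounder [10, 5], which makes identification immediate but leaves the question of existence. Closest to our argument, Kallus et al. [5, Appendix C.2] and Olivas-Martinez et al. [11, Appendix A.2] use completeness to show that the relevant operator has dense range, and then appeal to Picard's theorem. Garriga et al. [4, Appendix C] assume the range condition directly.

In this paper we observe that the constant already present in the DFPV bound forces this range to be closed, so no spectral theory is needed. Section 2 gives the setting, and Section 3 states the theorem and compares the proofs. The complete proof is in Appendices A, B.1 and B.2.

## 2 Preliminaries

**Notation.** All variables take values in Polish spaces. We write $|\cdot|$ for the Euclidean norm and $\|V\|=(\mathbb E|V|^2)^{1/2}$. A function such as $h(a,w)$ is identified with the random variable $h(A,W)$, and $L^2(A,W)$ is the space of square-integrable variables of this form. Norms of fitted functions are taken over a fresh observation, with the training data fixed.

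### 2.1 Problem Setting

Let $A$ be the treatment, $Y\in\mathbb R$ the outcome, $U$ the hidden confounder, and $Z,W$ the proxies. The target is the structural function
$$
f_{\rm struct}(a)=\int \mathbb E[Y\mid A=a,U=u]\,P_U(du).
$$
We use two orthogonal projections and one average:
$$
T_ZV=\mathbb E[V\mid A,Z],\qquad T_UV=\mathbb E[V\mid A,U],\qquad \bar h(a)=\int h(a,w)\,P_W(dw).
$$

**Assumption 1 (Structure).** $Y\perp Z\mid (A,U)$ and $W\perp (A,Z)\mid U$.

**Assumption 2 (Completeness).** For each $a$ and each $l\in L^2(P_{U|A=a})$,
$$
\mathbb E[l(U)\mid A=a,W]=0\ \text{ a.s.}\quad\Longleftrightarrow\quad l=0\ \ P_U\text{-a.e.}
$$

Assumption 2 is the first of the two completeness conditions on the confounder in [13], in the form in which Appendix B of that paper applies it. Taking $l$ to be an indicator shows that $P_U$ and $P_{U|A=a}$ have the same null sets. Since $W\perp A\mid U$, so do $P_W$ and $P_{W|A=a}$.

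The bound involves two constants of [13], which measure overlap and ill-posedness:
$$
\eta=\sup_a\left\|\frac{dP_W}{dP_{W|A=a}}\right\|_{L^2(P_{W|A=a})},\qquad
\tau=\sup_a\,\sup_{l\ne0}\frac{\|l\|_{L^2(P_{W|A=a})}}{\|\mathbb E[l(W)\mid A=a,Z]\|_{L^2(P_{Z|A=a})}}.
$$
Here $l$ ranges over $L^2(P_{W|A=a})$. Both constants lie in $[1,\infty]$.

### 2.2 Two-stage Regression with Learned Features

DFPV models the bridge function as $\mathbf u^\top(\psi_A(a)\otimes\psi(w))$, with $\psi(w)\in\mathbb R^d$. This is linear in $\psi(w)$, so we write it as
$$
h_\theta(a,w)=b(a)^\top\psi(w),\qquad \theta=(b,\psi)\in\mathcal B\times\Psi .
$$
Stage 1 uses a class $\mathcal G$ of functions $g(a,z)\in\mathbb R^d$. The classes $\mathcal B,\Psi,\mathcal G$ are arbitrary, subject to the boundedness condition of [13].

**Assumption 3 (Boundedness).** For some $M>0$ we have $|Y|\le M$, and $|b|\le M$, $|\psi|\le1$, $|g|\le1$ for all $b\in\mathcal B$, $\psi\in\Psi$, $g\in\mathcal G$.

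The data are three i.i.d. samples: $S_1$ of $(A,Z,W)$, $S_2$ of $(A,Z,Y)$, and $S_W$ of $W$. Their sizes are $m$, $n$ and $n_W$, and $S_W$ is independent of $(S_1,S_2)$. Writing $P_S$ for the average over a sample $S$, the two stages are
$$
\hat g_\psi\in\arg\min_{g\in\mathcal G}P_{S_1}|\psi-g|^2,\qquad
\hat\theta=(\hat b,\hat\psi)\in\arg\min_\theta P_{S_2}(Y-p_\theta)^2,
$$
where $p_\theta=b^\top\hat g_\psi$. The estimates are
$$
\hat h=h_{\hat\theta},\qquad \hat f_{\rm struct}(a)=\hat b(a)^\top P_{S_W}\hat\psi .
$$
As in the analysis of [13], the minimizers are exact and unregularized, and minimizers and suprema are taken to be measurable.

## 3 Consistency of DFPV

### 3.1 Error Bound for the Structural Function

For a sample $S=(s_1,\dots,s_N)$ and independent uniform signs $\sigma_i$, let
$$
\hat{\mathfrak R}_S(\mathcal H)=\mathbb E_\sigma\sup_{\ell\in\mathcal H}\frac1N\sum_{i=1}^N\sigma_i\ell(s_i).
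$$
The loss classes, misspecification errors and sampling errors of the two stages are
$$
\begin{aligned}
\mathcal H_1&=\{|\psi-g|^2:\psi\in\Psi,\ g\in\mathcal G\},&
\mathcal H_2&=\{(Y-b^\top g)^2:b\in\mathcal B,\ g\in\mathcal G\},\\
\kappa_1&=\sup_{\psi\in\Psi}\inf_{g\in\mathcal G}\|T_Z\psi-g\|^2,&
\kappa_2&=\inf_\theta\|T_Z(Y-h_\theta)\|,\\
\Delta_1&=4\hat{\mathfrak R}_{S_1}(\mathcal H_1)+24\sqrt{\tfrac{\log(2/\delta)}{2m}},\quad&
\Delta_2&=4\hat{\mathfrak R}_{S_2}(\mathcal H_2)+24M^2\sqrt{\tfrac{\log(2/\delta)}{2n}}.
\end{aligned}
$$

**Theorem 1.** *Let Assumptions 1–3 hold, let $\delta\in(0,1)$, and put*
$$
\varepsilon=\kappa_2+2M\sqrt{\kappa_1+\Delta_1}+\sqrt{\Delta_2}.
$$
*With probability at least $1-2\delta$,*
$$
\|f_{\rm struct}-\hat f_{\rm struct}\|\le\eta\tau\,\varepsilon+M\sqrt{\frac{2d\log(2d/\delta)}{n_W}}.
$$

This is the main theorem of [13], stated formally in Appendix C.3 there. The $O_p$ version in Section 3.3 of [13] follows, as it does there, by treating $M,d,\eta,\tau$ as finite constants. Besides the smaller failure probability, our statement differs in three ways.

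- **The factor $M$.** The last term is printed without $M$ in [13], where the factor is lost in the last line of the proof. Appendix C below shows that it is necessary. For $M\le1$, Theorem 1 implies the inequality exactly as printed.
- **The term $\kappa_1$.** The definition in [13] has $\|\psi-g\|^2$ in place of $\|T_Z\psi-g\|^2$. Ours is no larger, so the theorem holds with either.
- **Fewer hypotheses.** We do not assume compactness, Picard's summability condition, completeness of $Z$ for $U$, or joint measurability of the bridge function. We also omit completeness of $Z$ for $W$. It is used in [13] only to assert that the inner supremum defining $\tau$ is finite, which injectivity alone does not guarantee. Both their bound and ours are trivial when $\eta\tau=\infty$.

### 3.2 Comparison with the Original Proof

| Task | Proof in [13] | Present proof |
|---|---|---|
| Existence of the bridge | Adjoint computation, null-space lemma, singular system and Picard's theorem, for each $a$ | A closed dense subspace is the whole space (Lemma 1) |
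| Joint measurability | Assumed | Automatic, since we solve in $L^2(A,W)$ |
| Identification | A separate theorem, using a second completeness condition | Integrate the equation just solved |
| The two regressions | Two lemmas, each applying an imported Rademacher theorem twice | One lemma, proved by one use of McDiarmid's inequality (Lemma 2) |

We keep three elementary steps from [12, 13]: the triangle inequality between the stages, the Cauchy–Schwarz step that produces $\eta$, and the coordinatewise bound for the mean feature. Lemma 2 concentrates the difference between a uniform deviation and its Rademacher penalty, a device from the model selection literature [1, 6].

Removing compactness also widens the scope of the result. A compact operator that is bounded below has a finite-dimensional domain. Under the compactness assumption of [13], the bound is therefore finite only if each $P_{W|A=a}$ has finite support. Theorem 1 has no such restriction. On the other hand, Lemma 1 says nothing when $\tau=\infty$, so it does not replace Picard's theorem as a tool for identification in ill-posed problems.

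### 3.3 Error Bound for Policy Evaluation

The same argument covers a policy $\pi(C)$ with context $C$. Put $r(a,u)=\mathbb E[Y\mid A=a,U=u]$ and $v(\pi)=\mathbb E\,r(\pi(C),U)$. So that $v(\pi)$ does not depend on the version of $r$, we take the law of $(\pi(C),U)$ to be absolutely continuous with respect to that of $(A,U)$. Let $\hat v(\pi)$ be the average of $\hat h(\pi(C),W)$ over $n'$ fresh i.i.d. draws of $(C,W)$.

**Corollary 1.** *Let Assumptions 1–3 hold, with $\tau<\infty$. Suppose that $C\perp W\mid U$ and that $\|l(\pi(C),W)\|\le\gamma\|l(A,W)\|$ for all $l\in L^2(A,W)$. With probability at least $1-2\delta$,*
$$
|v(\pi)-\hat v(\pi)|\le\gamma\tau\,\varepsilon+M\sqrt{\frac{2\log(2/\delta)}{n'}}.
$$

This gives the $O_p$ bound in Section 3.4 of [13]. The proof is in Appendix B.3.

## 4 Conclusion

The consistency theorem for DFPV rests on two facts. A finite ill-posedness constant makes the bridge equation solvable at the level of the confounder, and empirical least squares approximates conditional expectation uniformly over targets. As in [13], the result concerns exact minimizers and does not cover gradient training.

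## A Existence and Identifiability

**Lemma 1.** *Let Assumptions 1 and 2 hold, with $\|Y\|<\infty$ and $\tau<\infty$. There is $h^*\in L^2(A,W)$ with $T_Uh^*=T_UY$. For every $h\in L^2(A,W)$,*
$$
\|h^*-h\|\le\tau\|T_Z(Y-h)\|,
\qquad\text{and, if }\eta<\infty,\qquad
\|f_{\rm struct}-\bar h\|\le\eta\|h^*-h\|.
$$

*Proof.* If $V=Y$ or $V\in L^2(A,W)$, Assumption 1 gives $\mathbb E[V\mid A,U,Z]=T_UV$, and hence $T_ZV=T_ZT_UV$. Square the inequality defining $\tau$ and integrate over $a$ to get
$$
\|h\|\le\tau\|T_Zh\|=\tau\|T_ZT_Uh\|\le\tau\|T_Uh\|,\qquad h\in L^2(A,W). \tag{1}
$$
Thus $T_U:L^2(A,W)\to L^2(A,U)$ is bounded below, so its range is closed.

Suppose $l\in L^2(A,U)$ is orthogonal to this range. Then $\mathbb E[lh]=\mathbb E[l\,T_Uh]=0$ for all $h\in L^2(A,W)$, which means $\mathbb E[l\mid A,W]=0$. Assumption 2, applied to $l(a,\cdot)$ for almost every $a$, gives $l=0$. The range is therefore all of $L^2(A,U)$, and we can choose $h^*$ with $T_Uh^*=T_UY$. Applying $T_Z$ gives $T_Zh^*=T_ZY$, so (1) for $h^*-h$ is the first inequality.

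Now let $\eta<\infty$. For $k\in L^2(A,W)$, Cauchy–Schwarz gives
$$
\Big(\int|k(a,w)|\,P_W(dw)\Big)^2\le\eta^2\,\mathbb E[k^2\mid A=a].
$$
So $\bar k(a)$ converges absolutely for almost every $a$, and $\|\bar k\|\le\eta\|k\|$. Since $W\perp A\mid U$, the equation $T_Uh^*=T_UY$ reads
$$
\int h^*(a,w)\,P_{W|U=u}(dw)=\mathbb E[Y\mid A=a,U=u]. \tag{2}
$$
For almost every $a$ this holds $P_{U|A=a}$-a.e., hence $P_U$-a.e. Integrating against $P_U$ gives $\overline{h^*}=f_{\rm struct}$. Take $k=h^*-h$. ∎

## B Proof of Consistency

We use McDiarmid's inequality [8]. If $\Phi$ is a function of $N$ independent variables, and replacing any one of them changes $\Phi$ by at most $c/N$, then for $\beta\in(0,1)$,
$$
\Phi\le\mathbb E\Phi+c\sqrt{\frac{\log(1/\beta)}{2N}}\qquad\text{with probability at least }1-\beta. \tag{3}
$$

### B.1 Generalization Error for Both Stages

**Lemma 2.** *Fix a family of pairs $(V,g)$ of bounded vector-valued functions of an observation, where $g$ depends only on $(A,Z)$. Suppose the losses $|V-g|^2$ form a class $\mathcal H$ with values in $[0,B]$. Let $S$ be an i.i.d. sample of size $N$. With probability at least $1-\delta/2$, all pairs $(V,g),(V,g')$ in the family with $P_S|V-g|^2\le P_S|V-g'|^2$ satisfy*
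$$
\|T_ZV-g\|^2\le\|T_ZV-g'\|^2+4\hat{\mathfrak R}_S(\mathcal H)+6B\sqrt{\frac{\log(2/\delta)}{2N}}.
$$

*Proof.* Write $P$ for the population mean. By Pythagoras, $P|V-g|^2=\|V-T_ZV\|^2+\|T_ZV-g\|^2$, and likewise for $g'$. Since the empirical loss of $g$ is at most that of $g'$,
$$
\|T_ZV-g\|^2-\|T_ZV-g'\|^2\le D:=\sup_{\ell\in\mathcal H}(P-P_S)\ell+\sup_{\ell\in\mathcal H}(P_S-P)\ell .
$$
Let $(s_i')$ be an independent copy of $S=(s_i)$. Apply Jensen's inequality, and swap $s_i$ with $s_i'$ according to the sign $\sigma_i$. This shows that each of the two suprema has mean at most
$$
\mathbb E\sup_{\ell\in\mathcal H}\frac1N\sum_i\sigma_i\big(\ell(s_i')-\ell(s_i)\big)\le2\,\mathbb E\hat{\mathfrak R}_S(\mathcal H).
$$
Hence $\Phi=D-4\hat{\mathfrak R}_S(\mathcal H)$ has $\mathbb E\Phi\le0$. Replacing one observation changes each supremum, and also $\hat{\mathfrak R}_S(\mathcal H)$, by at most $B/N$. Apply (3) with $c=6B$ and $\beta=\delta/2$. ∎

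### B.2 Proof of Theorem 1

Since $\varepsilon>0$, we may assume that $\eta$ and $\tau$ are finite. Apply Lemma 2 to the pairs $(\psi,g)$ on $S_1$ with $B=4$, and to the pairs $(Y,b^\top g)$ on $S_2$ with $B=4M^2$. The second family contains every $(Y,p_\theta)$, whatever $S_1$ is. Also $T_Zh_\theta=b^\top T_Z\psi$. So with probability at least $1-\delta$, for all $\theta=(b,\psi)$,
$$
\|T_Zh_\theta-p_\theta\|\le M\|T_Z\psi-\hat g_\psi\|\le e:=M\sqrt{\kappa_1+\Delta_1},
$$
$$
\|T_ZY-p_{\hat\theta}\|\le\|T_ZY-p_\theta\|+\sqrt{\Delta_2}.
$$
Use the first bound at $\hat\theta$, then the second, then the first at $\theta$:
$$
\|T_Z(Y-\hat h)\|\le\|T_ZY-p_{\hat\theta}\|+e
\le\inf_\theta\|T_ZY-p_\theta\|+\sqrt{\Delta_2}+e
\le\kappa_2+\sqrt{\Delta_2}+2e=\varepsilon. \tag{4}
$$
Let $\mu=\int\hat\psi\,dP_W$. The average of $\hat h$ over $P_W$ is $\hat b^\top\mu$, so Lemma 1 and (4) give
$$
\|f_{\rm struct}-\hat f_{\rm struct}\|\le\eta\tau\,\varepsilon+M\,|P_{S_W}\hat\psi-\mu|.
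$$
Given $(S_1,S_2)$, the function $\hat\psi$ is fixed. Apply (3), with $c=2$ and $\beta=\delta/(2d)$, to each coordinate of $P_{S_W}\hat\psi$ and to its negative. With probability at least $1-\delta$, this gives $|P_{S_W}\hat\psi-\mu|\le\sqrt{2d\log(2d/\delta)/n_W}$. The total failure probability is at most $2\delta$. ∎

### B.3 Proof of Corollary 1

Equation (2) and $C\perp W\mid U$ give $v(\pi)=\mathbb E\,h^*(\pi(C),W)$. Neither (2) nor (4) uses finiteness of $\eta$. By Lemma 1 and (4), with probability at least $1-\delta$,
$$
\big|v(\pi)-\mathbb E[\hat h(\pi(C),W)\mid S_1,S_2]\big|\le\gamma\|h^*-\hat h\|\le\gamma\tau\,\varepsilon.
$$
Since $|\hat h|\le M$, the claim follows by applying (3) conditionally to $\pm\hat v(\pi)$, with $c=2M$ and $\beta=\delta/2$. ∎

## C Necessity of the Factor $M$

Let $A$ be constant, let $U=Z=W$ be uniform on $\{-1,1\}$, and let $Y=3U$, so that $M=3$. Take $d=1$ and the one-element classes given by $b\equiv3$, $\psi(w)=w$ and $g(a,z)=z$. All assumptions of [13] hold, with $\eta=\tau=1$. Both Rademacher complexities vanish, as do $\kappa_2$ and both versions of $\kappa_1$.

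Here $f_{\rm struct}=0$, while $n_W=1$ gives $|\hat f_{\rm struct}|=3$ with certainty. For $\delta=0.1$, the bound without the factor $M$ tends to $\sqrt{2\log20}<2.5$ as $m,n\to\infty$. For large $m$ and $n$ it therefore holds with probability $0$, whereas the printed statement asserts probability at least $0.3$.
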